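\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\rev}{\mathrm{rev}}
\newcommand{\head}{\mathrm{head}}
\newcommand{\tail}{\mathrm{tail}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}
\title{A Simple Proof of the $O(\mathrm{diameter}\cdot n\log n)$ Bound for
Multiple-Source Single-Sink Maximum Flow in Directed Planar Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Klein and Mozes showed that a maximum flow from many sources to one sink in an
$n$-node directed planar graph with nonnegative capacities can be found in
$O(D\,n\log n)$ time, where $D$ is the diameter of the face-vertex incidence
graph. We give a short proof. We run the single-source loop of Borradaile and
Klein from each source in turn, never resetting its spanning trees, and derive
both correctness and running time from one identity between cuts and dual paths.
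\end{abstract}

\section{Introduction}

Planarity has been used to speed up flow computations ever since Ford and
Fulkerson~\cite{FF56} treated a source and a sink that share a face. For one
source and one sink placed anywhere in an $n$-node directed planar graph,
Borradaile and Klein~\cite{BK09} gave an augmenting-path algorithm that takes
$O(n\log n)$ time, and Erickson~\cite{Erickson10} simplified its analysis.

A set $S$ of sources is harder to handle, since joining them to a common new
node may destroy planarity~\cite{MN95}. Calling a single-source algorithm once
per source, each time on the residual graph, is correct but costs
$O(|S|\,n\log n)$. Klein and Mozes~\cite{KM11} replaced the factor $|S|$ by the
diameter $D$ of the face-vertex incidence graph. Their algorithm begins with a
flow that exceeds the capacities. It finds the over-saturated cuts as negative
dual cycles, repairs and contracts them, assembles a preflow from the contracted
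pieces, and turns the preflow into a flow. The time bound depends on a leafmost
pivot rule and on the \emph{right-shortness} invariant of Klein's
multiple-source shortest-path algorithm~\cite{Klein05}.

We prove the same deterministic $O(D\,n\log n)$ bound, for any number of
sources, one sink, and arbitrary nonnegative real capacities, without these
steps. It suffices to handle the sources one at a time, provided that each
source inherits the primal and dual spanning trees left by the previous one. The
flow is always feasible, the graph never changes, and ties may be broken
arbitrarily. Apart from elementary planar duality, we use only Dijkstra's
algorithm and dynamic trees.

The reason is as follows. When a pivot changes a path of the dual tree, it adds
to that path a cut directed toward the sink. So the signed number of times the
path crosses a fixed walk to the sink never decreases, \emph{whichever source is
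being served}. If the walk follows the boundaries of few faces, this number has
little room to grow.

\subsection{Applications}

Klein and Mozes~\cite{KM11} motivate the problem by a railway network and by
image segmentation. In such applications a source $s$ may have a limited supply.
This is modeled by moving the source to a new leaf attached to $s$ by an arc
whose capacity is the supply. Adding all these leaves increases $D$ by at most
two, so the same time bound applies.

\subsection{Related Work}

Our ingredients are known. Obtaining a circulation from dual distances goes back
to Hassin~\cite{Hassin81} and to Khuller, Naor and Klein~\cite{KNK93}. Our inner
loop is that of Borradaile and Klein~\cite{BK09}, with no rule for breaking
ties. For a single source $s$, Erickson~\cite{Erickson10} showed that a pivot
raises by one the crossing number of each affected dual path with a fixed path
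from $s$ to the sink. Bounding pivots by winding numbers about a short curve is
the concluding idea of~\cite{KM11}. Borradaile and Harutyunyan~\cite{BH13} carry
data structures from one terminal to the next when all terminals lie on one
face. What we add is the observation that, in the Borradaile--Klein loop,
crossing numbers are monotone for \emph{every} walk ending at the sink, and
remain so when the source changes. This follows from the direction of the
entering dart, with no comparison of path lengths.

We are not aware of a published proof other than that of Klein and Mozes that
covers every value of $D$. Klein~\cite{Klein26} recently simplified the analysis
of the shortest-path algorithm on which their proof builds; we need neither that
algorithm nor its analysis. Borradaile et al.~\cite{BKMNW17} handle multiple
sources and multiple sinks in $O(n\log^3 n)$ time, using cycle separators and
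dense distance graphs (see~\cite{GK18} for a slight improvement). A recent
preprint~\cite{NL26} gives near-linear expected time for general graphs with
polynomially bounded integer capacities. These algorithms are faster when $D$ is
large, but they are much more involved, and their bounds do not imply
$O(D\,n\log n)$ when $D$ is small.

\section{Preliminaries}

As in~\cite{KM11}, $G$ is a connected planar embedded graph without parallel
edges or self-loops. It has a set $V$ of $n\ge 2$ nodes, and $m\le 3n$ edges.
Each edge consists of two opposite \emph{darts}, $d$ and $\rev(d)$. A dart $d$
goes from $\tail(d)$ to $\head(d)$ in $G$. We also regard it as a dart of the
dual $G^*$, where it goes from the face $\tail^*(d)$ on its left to the face
$\head^*(d)$ on its right. We use two textbook facts.
\begin{description}
\item[(P1)] For a node $v$, the darts with $\tail(d)=v$, each taken once, form a
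closed walk in $G^*$. For a face $g$, the darts with $\tail^*(d)=g$, each taken
once, form a closed walk in $G$, the \emph{boundary} of $g$.
\item[(P2)] The edges outside a spanning tree of $G^*$ form a spanning tree
of $G$.
\end{description}

The \emph{face-vertex incidence graph} is the bipartite graph that joins each
face to the nodes on its boundary, and $D$ is its diameter. Adjacent nodes share
a face, so $D\le 2\Delta+2$, where $\Delta$ is the ordinary diameter of $G$. Our
time bound therefore also holds with $\Delta$ in place of $D$.

Throughout, $T$ is a spanning tree of $G^*$ whose darts point away from a root
$r$, and $T[z]$ is its $r$-to-$z$ path. We write $\tau$ for the spanning tree of
$G$ given by (P2), with its darts pointing toward the sink $t$, and $\tau[v]$
for its $v$-to-$t$ path. Thus $\tau$ changes whenever $T$ does. Every node
counts as its own ancestor and descendant.

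\subsection{Flow}

We are given a sink $t$, sources $S\subseteq V\setminus\{t\}$, and a real
capacity $c(d)\ge0$ for each dart. (A direction in which the input has no arc
gets capacity zero.) A \emph{flow assignment} is a real function $f$ on darts
with $f(\rev(d))=-f(d)$. It is \emph{conserved} at a node if its sum over the
darts entering that node is zero. It is a \emph{flow} if it is conserved at all
nodes of $G$ outside $S\cup\{t\}$, and its \emph{value} is then its sum over the
darts entering $t$. The \emph{residual capacity} of $d$ is $c_f(d)=c(d)-f(d)$.
We call $f$ \emph{feasible} if $c_f\ge0$, and we call $d$ \emph{saturated} if
$c_f(d)=0$.

\subsection{Paths and Cuts as Flow Assignments}

For $X\subseteq V$, the \emph{cut} $\delta(X)$ is the set of darts with tail in
$X$ and head outside $X$. If $P$ is a dart, a simple path of $G$ or $G^*$, or a
cut, we identify $P$ with the flow assignment that is $1$ on the darts of $P$,
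$-1$ on their reverses, and $0$ elsewhere. Such objects can then be added and
subtracted. Writing $\mathbf 1_X$ for the indicator function of $X$, we have for
every dart $e$
\begin{equation}\label{eq:cut}
\delta(X)(e)=\mathbf 1_X(\tail(e))-\mathbf 1_X(\head(e)).
\end{equation}
A \emph{dual circulation} is a flow assignment that is conserved at every node
of $G^*$. By (P1), each $\delta(\{v\})$ is a dual circulation. Hence so is
$\delta(X)=\sum_{v\in X}\delta(\{v\})$.

\section{The Algorithm}

We prove the bound of Klein and Mozes in the following form. Additions,
subtractions and comparisons of real numbers take unit time.

\begin{theorem}\label{thm:main}
Let $G$ be a connected simple planar embedded graph with $n$ nodes and
nonnegative dart capacities, whose face-vertex incidence graph has diameter $D$.
For any sink $t$ and sources $S\subseteq V\setminus\{t\}$,
Algorithm~\ref{alg:main} computes a maximum feasible flow in $O(D\,n\log n)$
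time.
\end{theorem}

\begin{algorithm}[h!]
\caption{Maximum flow, one source at a time $(G,S,t,c)$}\label{alg:main}
{\bf Input:} planar embedded graph $G$, sources $S$, sink $t$, capacities
$c\ge0$\\
{\bf Output:} a feasible flow $f$ of maximum value
\begin{algorithmic}[1]
\STATE using $c$ as lengths in $G^*$, compute a shortest-path tree $T$ and
distances $\dist(\cdot)$ from an arbitrary root $r$ \label{line:dijkstra}
\STATE $f(e):=\dist(\head^*(e))-\dist(\tail^*(e))$ for every dart $e$
\label{line:init}
\FOR{each $s\in S$, in any order}
\LOOP
\STATE let $d$ be any dart of $\tau[s]$ of least residual capacity
\label{line:choose}
\STATE $f:=f+c_f(d)\cdot\tau[s]$ \label{line:augment}
\IF{$\head^*(d)$ is an ancestor of $\tail^*(d)$ in $T$}
\STATE leave the inner loop \label{line:exit}
\ENDIF
\STATE in $T$, replace the dart entering $\head^*(d)$ by $d$ \label{line:pivot}
\ENDLOOP
\ENDFOR
\RETURN $f$
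\end{algorithmic}
\end{algorithm}

The darts of $T$ are kept saturated, and flow is sent only along $\tau$. Each
iteration sends as much flow as possible, perhaps none, along $\tau[s]$, after
which $d$ is saturated. If $d$ closes a directed cycle with $T$, that cycle is a
saturated cut between $s$ and $t$, and $s$ is finished. Otherwise $d$ enters $T$
in line~\ref{line:pivot}, which we call a \emph{pivot on $d$}. The edge that
leaves $T$ joins $\tau$ and gives $s$ a new path to $t$.

\section{Correctness and Analysis}

Both parts of the proof rest on the familiar duality between fundamental cuts
and fundamental cycles, which we need with its signs.

\begin{lemma}\label{lem:identity}
Let $d$ be a dart of $\tau$, directed toward $t$. Let $x=\tail^*(d)$ and
$y=\head^*(d)$, and let $X$ be the set of descendants of $\tail(d)$ in $\tau$.
Then $t\notin X$ and
\begin{equation}\label{eq:identity}
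T[x]+d-T[y]=\delta(X).
\end{equation}
\end{lemma}

\begin{proof}
Since $\tail(d)$ is not the root of $\tau$, we have $t\notin X$. The left side
of~\eqref{eq:identity} is a dual circulation, because $T[x]+d$ and $T[y]$ each
carry one unit from $r$ to $y$. The right side is also a dual circulation. Both
sides are $1$ on $d$ and vanish on all other edges of $\tau$. Their difference
is thus a dual circulation supported on the tree $T$. It vanishes on the edge at
a leaf, and removing leaves one by one shows that it is zero. \qed
\end{proof}

\subsubsection{Correctness}

We first check that the algorithm is well defined and keeps the flow feasible.

\begin{lemma}\label{lem:invariant}
From line~\ref{line:init} on, $f$ is a feasible flow, $T$ is a spanning tree of
$G^*$ directed away from $r$, and every dart of $T$ is saturated.
\end{lemma}

\begin{proof}
Initially, the sum of $f$ over the darts leaving a node of $G$ telescopes to
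zero by (P1). The triangle inequality gives $f(e)\le c(e)$, with equality on the
darts of $T$. Line~\ref{line:augment} sends a nonnegative amount along an
$s$-to-$t$ path, within its residual capacities. It saturates $d$ and touches no
edge of $T$. In line~\ref{line:pivot}, $\tail^*(d)$ lies outside the subtree of
$\head^*(d)$. So $\head^*(d)\ne r$, and hanging that subtree from the saturated
dart $d$ gives another spanning tree directed away from $r$. \qed
\end{proof}

\begin{lemma}\label{lem:maximum}
If the algorithm terminates, the flow it returns is maximum.
\end{lemma}

\begin{proof}
Consider the moment when line~\ref{line:exit} is executed for a source $s$.
Apply Lemma~\ref{lem:identity} to $d$, and call the resulting set $X_s$. It
contains $s$, because $d$ lies on $\tau[s]$, and it does not contain $t$. Since
$y$ is an ancestor of $x$, the difference $T[x]-T[y]$ is a directed path of $T$,
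possibly empty. By~\eqref{eq:identity}, $\delta(X_s)$ consists of this path and
$d$, so all its darts are saturated.

They stay saturated. Indeed, a path along which a positive amount is later sent
has no saturated dart, so it cannot leave $X_s$. As it ends at $t$, it contains
no node of $X_s$, and it does not alter the flow on $\delta(X_s)$.

At termination, let $U=\bigcup_{s\in S}X_s$. This set contains $S$ but not $t$.
Each dart of $\delta(U)$ lies in some $\delta(X_s)$ and is therefore saturated.
By conservation, the value of any flow equals its sum over $\delta(U)$. For a
feasible flow this sum is at most $\sum_{e\in\delta(U)}c(e)$, and $f$ attains
that bound. \qed
\end{proof}

\subsubsection{Efficient implementation}

The dynamic trees of Sleator and Tarjan~\cite{ST83}, as extended by Goldberg,
Grigoriadis and Tarjan~\cite{GGT91}, maintain a rooted forest on $O(n)$ nodes
with a real number on each of the two darts of every edge. Each of the following
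operations takes $O(\log n)$ amortized time:
\begin{itemize}
\item link two trees by an edge, cut an edge, or read the numbers on an edge;
\item find or change the root of a tree;
\item find a dart with the least number on the path from a node to its root;
\item subtract an amount from the darts of that path and add it to their
reverses.
\end{itemize}

We store $\tau$ in such a structure, with the residual capacities as the
numbers. Lines~\ref{line:choose} and~\ref{line:augment} then take $O(1)$
operations. We store $T$ in a table of parent darts and in a second such
structure. To test whether $y$ is an ancestor of $x$, temporarily cut the parent
edge of $y$, if there is one, and check whether the root of the tree containing
$x$ is $y$.

A pivot that replaces a dart $e$ by $d$ is one cut and one link in $T$. In
$\tau$ we cut the edge of $d$, link the two parts by the edge of $e$, and make
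$t$ the root again. Since $e$ is saturated, the numbers on $e$ and $\rev(e)$ are
$0$ and $c(e)+c(\rev(e))$. Thus an iteration takes $O(\log n)$ amortized time.

At the end, $f=c$ on the darts of $T$, and on $\tau$ we read $f$ from the
residual capacities. This step, Dijkstra's algorithm in
line~\ref{line:dijkstra}, and building the two structures take $O(n\log n)$ time
in total.

\subsubsection{Running-Time Analysis}

Every iteration either finishes a source or makes a pivot, so we count pivots.

\begin{lemma}\label{lem:pivots}
Over the whole execution, there are at most $D$ pivots on any given dart.
\end{lemma}

\begin{proof}
Fix a dart $a$, and let $u=\tail(a)$ and $z=\head^*(a)$. Take a shortest path
\[
u=u_0,\ g_1,\ u_1,\ \dots,\ g_k,\ u_k=t
\]
in the face-vertex incidence graph, so that $2k\le D$. Let $W_i$ be a portion of
the boundary of $g_i$ leading from $u_{i-1}$ to $u_i$ and repeating no dart.
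Then $W=W_1\cdots W_k$ is a $u$-to-$t$ walk in $G$. We keep $W$ fixed and follow
the quantity
\[
\Phi=\sum_{e\in W}T[z](e),
\]
the signed number of crossings of $W$ by the current path $T[z]$.

First, $-k\le\Phi\le k$. In $G^*$, all darts of $W_i$ leave $g_i$, and their
reverses enter $g_i$. The simple path $T[z]$ leaves $g_i$ at most once and
enters it at most once. So $W_i$ contributes $-1$, $0$ or $1$ to $\Phi$.

Next, consider a pivot on any dart $d$. This dart lies on a path $\tau[s]$, so
Lemma~\ref{lem:identity} applies just before the pivot; let $x$, $y$ and $X$ be
as in that lemma. If $z$ is not a descendant of $y$, then $T[z]$ does not
change. Otherwise its prefix $T[y]$ is replaced by $T[x]$ followed by $d$.
By~\eqref{eq:identity}, this adds $\delta(X)$ to $T[z]$. By~\eqref{eq:cut}, the
change in $\Phi$ then telescopes along $W$:
\[
\sum_{e\in W}\delta(X)(e)=\mathbf 1_X(u)-\mathbf 1_X(t)=\mathbf 1_X(u)\ge0.
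\]
Hence $\Phi$ never decreases. When $d=a$ we have $z=y$ and $u\in X$, so $\Phi$
increases by one. This can happen at most $2k\le D$ times. \qed
\end{proof}

There are $2m$ darts, so the algorithm stops after at most $|S|+2mD=O(Dn)$
iterations, and its running time is $O(D\,n\log n)$. By
Lemmas~\ref{lem:invariant} and~\ref{lem:maximum}, it returns a maximum feasible
flow. This proves Theorem~\ref{thm:main}.

\end{document}
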